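Claude

*Autonomous unpublished manuscript*

*Article*

# Optimal Simultaneous Prediction of All Individual Trajectories in Functional Data with Independent Scores

**Abstract:** A random curve of smoothness $s$, measured with error at $T$ points, can be predicted with squared error of order $T^{-2s/(2s+1)}$. Ran and Yang state this rate for each individual in a functional linear mixed model, and assess their predictor numerically by the largest error among all $N$ individuals. We determine the minimax risk for this largest error, up to constant factors, for all $N,T\ge2$. We assume a common equispaced grid, Gaussian errors, mean-square Sobolev smoothness $s>1/2$, and independent principal component scores with $\nu>2$ bounded moments. The single-curve rate is attainable simultaneously if and only if $N=O(1)$ when $\nu<4$, $N=O(T^{(\nu-2)/(4s+2)})$ when $\nu\ge4$, and $\log N=O(T^{1/(2s+1)})$ for sub-Gaussian scores. A principal components analysis within frequency bands attains the minimax rate without knowing $s$ or $\nu$. If $\nu>4$, $N\to\infty$, and the relevant condition holds with $o$ in place of $O$, the minimax risk even has Pinsker's single-curve constant. In that range, every method that smooths the curves separately loses an unbounded factor.

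**Keywords:** functional data analysis; functional linear mixed model; individual trajectory prediction; minimax lower bound; phase transition

**MSC:** 62C20; 62G20; 62R10

## 1. Introduction

In balanced functional and longitudinal data, each of $N$ individuals is measured at the same $T$ locations. Some targets of the analysis describe the population, such as the mean function and the covariance function. Others are the individual trajectories themselves. When a fitted curve is reported for every patient or region, it is natural to ask that all of the fitted curves be accurate.

Ran and Yang [1] predict trajectories with a Functional Linear Mixed Model (FLMM). They add $p$ random basis coefficients to a common mean and apply Best Linear Unbiased Prediction (BLUP). Their Theorem 2 gives the rate $T^{-2s/(2s+1)}$ for each individual when $p\asymp T^{1/(2s+1)}$. Their simulations use a stronger criterion, the maximum over individuals of the root mean squared error ([1], Equation (46)), which they observe to worsen slowly with $N$. This raises two questions. For how many individuals can the single-curve rate hold at once? Beyond that number, what is the best possible error?

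Existing minimax theory mostly concerns population targets. Cai and Yuan [2] treated the mean function. Hall et al. [3], and recently Bourarach et al. [4] and Yan and Yao [5], treated Functional Principal Components Analysis (FPCA). For one trajectory, Pinsker [6] found the exact constant. His least favorable prior is itself a possible law of the curves, so pooling cannot improve that constant for the average error.

Upper bounds that are uniform over individuals appear in Wang et al. [7], for separate spline fits, and in Hörmann and Jammoul [8], for factor models. Row-wise perturbation theory for matrices [9,10] is also related, but relies on low rank or spectral separation. Efron and Morris [11] emphasized that linear shrinkage can serve an unusual individual poorly. We know of no earlier minimax rate for the worst-individual error over smoothness classes of random curves.

In this paper we obtain that rate when the scores are independent and have $\nu>2$ moments, with no condition on rank or eigenvalue gaps. There are three main findings.

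- Pooling can improve the minimax rate for the maximum error, although it cannot for the average error.
- The number of curves that can share the single-curve rate jumps at four moments, from a constant to $T^{1/(2s+1)}$.
- With the number of bases prescribed in [1], the worst-case maximum error of an FLMM exceeds the single-curve rate by a factor of at least order $N^{2/\nu}$, or $\log N$ for Gaussian curves. For $\nu\ge4$, this entire factor can be removed over a range of $N$ that we determine.

The lower bound hides one extreme score in a direction that the other individuals do not reveal. It uses the continuum Fano inequality [12] and a divergence formula familiar from subspace estimation [13]. Our predictor is related to the blockwise singular value shrinkage of Matsuda [14], which was designed for quadratic losses. Its analysis uses the noise scale of Cai and Zhang [15], a variant of the small-ball argument of Koltchinskii and Mendelson [16], and model selection in the manner of Birgé and Massart [17].

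Section 2 fixes the model and the criterion. Section 3 gives the predictor and the theorems, and Section 4 discusses their scope. Appendix A contains the proofs.

## 2. Preliminary

### 2.1. Settings

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\xi\|_{L^h}=(\mathrm E|\xi|^h)^{1/h}$. The symbols $\vee$ and $\wedge$ denote maximum and minimum. Positive constants $c,C$, and those implicit in $\asymp$, may depend on the fixed parameters $s,L,\nu,\kappa,\kappa',\sigma,\tau,\beta$ introduced below. They never depend on $N$, $T$ or the law of the curves. Throughout, $N,T\ge2$.

### 2.2. Functional Data Model

Let $X_1,\dots,X_N$ be independent copies of a random function $X$ on $[0,1]$. We observe

$$
Y_{ij}=X_i(t_j)+\varepsilon_{ij},\qquad t_j=\frac{j-1/2}{T},\qquad i\le N,\ j\le T. \tag{1}
$$

Let $\Psi_1=1$ and $\Psi_k(t)=\sqrt2\cos((k-1)\pi t)$ for $k\ge2$. Define

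$$
\|x\|_{H^s}^2=\sum_{k\ge1}k^{2s}\langle x,\Psi_k\rangle^2,\qquad \|x\|_T^2=\frac1T\sum_{j=1}^Tx(t_j)^2 .
$$

Our loss is the square of criterion (46) in [1]:

$$
\mathcal L(\hat X)=\max_{i\le N}\|\hat X_i-X_i\|_T^2. \tag{2}
$$

The matrix $(T^{-1/2}\Psi_k(t_j))_{k,j\le T}$ is orthogonal. Applying it to the observations, curve values and errors of individual $i$ gives

$$
y_i=\theta_i+z_i\in\mathbb R^T,\qquad T\mathcal L(\hat X)=\max_{i\le N}\|\hat\theta_i-\theta_i\|^2. \tag{3}
$$

## 3. Optimal Simultaneous Prediction for Balanced Data

### 3.1. Predicting Procedure

Split the individuals into groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Each group serves as the training sample for the other.

The first step is an FPCA within frequency bands. For each power of two $m<T$, including $m=1$, let

$$
B_m=\{k:m<k\le 2m\wedge T\}.
$$

Restrict the training vectors $y_i$ to $B_m$, and compute an orthonormal eigenbasis of their uncentered second-moment matrix, ordered by decreasing eigenvalue.

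The second step forms candidate spaces. For each power of two $K\le T$, let $V_K$ be spanned by the first coordinate vector and the leading $|B_m|\wedge\lfloor K^2/m\rfloor$ eigenvectors of every band. Write $\mathbf P_K$ for the orthogonal projection onto $V_K$. These spaces are nested, contain all bands with $m\le K$, and satisfy $\dim V_K\le3K$. The largest one is $\mathbb R^T$.

The third step selects a space for each individual outside the training group:

$$
\hat K_i\in\arg\min_K\{\|y_i-\mathbf P_Ky_i\|^2+\beta K\},\qquad \hat\theta_i=\mathbf P_{\hat K_i}y_i. \tag{4}
$$

Here $\beta\ge32\tau^2$ is fixed, with $\tau$ as in Assumption 1. Thus the procedure needs only an upper bound on the noise scale.

### 3.2. Regularity Assumptions

**Assumption 1** (Random errors). *The $\varepsilon_{ij}$ are independent and identically distributed, and independent of the curves. They have mean zero and variance $\sigma^2>0$, and $\mathrm E\exp(x\varepsilon_{ij})\le\exp(\tau^2x^2/2)$ for all real $x$.*

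**Assumption 2** (Smoothness). *$\mathrm E\|X\|_{H^s}^2\le L$, where $s>1/2$ and $L>0$.*

**Assumption 3** (Scores). *Let $2<\nu\le\infty$ and $\kappa\ge2$. The curve has a finite or infinite expansion*

$$
X=\mu+\sum_l\lambda_l^{1/2}\xi_l\phi_l
$$

*with orthonormal functions $\phi_l$. The scores $\xi_l$ are independent, have mean zero and variance one, and satisfy $\|\xi_l\|_{L^h}\le\kappa\sqrt h$ for every finite $h\in[2,\nu]$.*

Let $\mathcal P_\nu$ be the set of laws satisfying Assumptions 2 and 3. For finite $\nu$, the last condition amounts to a bound on the $\nu$th moments. For $\nu=\infty$, it says that the scores are sub-Gaussian. Every Gaussian process satisfying Assumption 2 belongs to all these classes. Compared with [1], we require independent scores, but allow heavy tails and impose no conditioning assumption on the covariance.

For Gaussian errors, define

$$
\mathcal R_\nu(N,T)=\inf_{\hat X}\sup_{F\in\mathcal P_\nu}\mathrm E_F\,\mathcal L(\hat X),
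$$

where the infimum is over all predictors based on the whole sample.

### 3.3. Large Sample Property

For finite $\nu$, put $\gamma=2/\nu$ and $a_N=N^\gamma$. For $\nu=\infty$, put $\gamma=0$ and $a_N=\log N$. Define

$$
K_0=T^{\frac1{2s+1}},\qquad K_4=(Ta_N)^{\frac1{2s+1}},
$$

and, for finite $\nu$,

$$
K_1=(TN^{2/\nu})^{\frac1{2s+2-2/\nu}},\qquad
K_2=(TN^{2-\nu/2})^{\frac1{2s+1}},\qquad
K_3=(T^4N^{6-\nu})^{\frac1{8s+2+\nu}}.
$$

The effective dimension and the rate are

$$
K_*=\begin{cases}(K_2\vee K_3)\wedge K_4,&2<\nu<4,\\ K_0\vee K_1,&4\le\nu<\infty,\\ K_0,&\nu=\infty,\end{cases}
\qquad\qquad
\psi_\nu(N,T)=\frac{(K_*\wedge T)+\log N}{T}. \tag{5}
$$

**Theorem 1.** *Let the errors be Gaussian, $s>1/2$ and $2<\nu\le\infty$. There is $c>0$ such that, for all $N,T\ge2$,*

$$
\inf_{\hat X}\sup_{F\in\mathcal P_\nu}\Pr\nolimits_F\{\mathcal L(\hat X)\ge c\,\psi_\nu(N,T)\}\ge c .
$$

Each quantity in (5) corresponds to an obstruction. The term $K_0$ is the cost of a typical curve, and $\log N$ is the cost of the largest noise fluctuation. The term $K_1$ comes from an extreme score whose direction lies in a flat part of the spectrum. This obstruction remains when the mean and covariance are known. The terms $K_2$ and $K_3$ come from directions whose eigenvalues are too small to be learned from the other curves. The cap $K_4$ is what separate smoothing achieves.

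**Theorem 2.** *Under Assumption 1, for $s>1/2$, $2<\nu\le\infty$ and all $N,T\ge2$, the predictor (4) satisfies*

$$
\sup_{F\in\mathcal P_\nu}\mathrm E_F\,\mathcal L(\hat X)\le C\psi_\nu(N,T).
$$

*Consequently, $\mathcal R_\nu(N,T)\asymp\psi_\nu(N,T)$.*

Since Theorem 1 holds in probability, the minimax expected value of the root criterion in [1] has order $\psi_\nu^{1/2}$. Comparing (5) with $K_0/T$ answers our first question.

**Corollary 1.** *Along any sequence with $T\to\infty$, we have $\mathcal R_\nu(N,T)=O(T^{-2s/(2s+1)})$ if and only if*

$$
\begin{cases}N=O(1),&2<\nu<4,\\ N=O\big(T^{(\nu-2)/(4s+2)}\big),&4\le\nu<\infty,\\ \log N=O\big(T^{1/(2s+1)}\big),&\nu=\infty.\end{cases}
$$

With more than four moments, the maximum need not even change the leading constant.

**Theorem 3.** *Let $s>1/2$, $4<\nu\le\infty$ and $N,T\to\infty$. Suppose that $N=o(T^{(\nu-2)/(4s+2)})$ if $\nu<\infty$, and that $\log N=o(T^{1/(2s+1)})$ if $\nu=\infty$. Then*

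$$
\mathcal R_\nu(N,T)=(1+o(1))\,\{(2s+1)L\}^{\frac1{2s+1}}\left\{\frac{s\,\sigma^2}{(s+1)T}\right\}^{\frac{2s}{2s+1}}.
$$

The right side is Pinsker's risk for a single curve. The predictor used for Theorem 3 differs from (4) and depends on $s$, $L$ and $\sigma$.

### 3.4. Comparison with Other Predictors

To examine the role of independence, fix a finite $\nu$ and $\kappa'\ge2\nu$. Let $\mathcal Q_\nu$ consist of the laws that satisfy Assumption 2 and

$$
\|\langle X-\mu,f\rangle\|_{L^\nu}\le\kappa'\|\langle X-\mu,f\rangle\|_{L^2}\qquad\text{for all }f\in L^2[0,1].
$$

The scores of such a law are uncorrelated and have bounded $\nu$th moments, but may be dependent.

**Theorem 4.** *Let the errors be Gaussian, $s>1/2$, $2<\nu\le\infty$ and $N,T\ge2$.*

*(a) Among predictors in which $\hat X_i$ uses only the observations of individual $i$, the minimax risk over $\mathcal P_\nu$ has order $\{(K_4\wedge T)+\log N\}/T$.*

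*(b) For finite $\nu$, the minimax risk over $\mathcal Q_\nu$, among all predictors, has the same order as in (a).*

*(c) The BLUP computed from the true mean, covariance and error variance has worst-case risk of order $(K_0+a_NK_0^\gamma)/T$ over $\mathcal P_\nu$.*

*(d) Fix $p<T$ nonrandom functions $f_1,\dots,f_p$. Every predictor of the form $\hat X_i=\hat\mu+\sum_{k\le p}\hat c_{ik}f_k$ has worst-case risk at least $c\,a_Np^{-2s}$ over $\mathcal P_\nu$.*

Part (d) covers the predictor of [1], with either cosines or B-splines. Part (c) shows that a known mean and covariance permit the single-curve rate up to $N\asymp T^{(\nu-2)/(4s+2)}$ for every finite $\nu>2$. The jump at $\nu=4$ in Corollary 1 is therefore a cost of not knowing them. Table 1 illustrates the differences.

**Table 1.** Order of the worst-case risk for $s=2$ and $N=T$.

| Predictor | $\nu=4$ | $\nu=\infty$ |
|---|---|---|
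| Minimax, attained by (4) | $T^{-8/11}$ | $T^{-4/5}$ |
| Best separate smoothing | $T^{-7/10}$ | $T^{-4/5}(\log T)^{1/5}$ |
| BLUP with true parameters | $T^{-2/5}$ | $T^{-4/5}$ |
| FLMM with $p\asymp T^{1/5}$ | at least $T^{-3/10}$ | at least $T^{-4/5}\log T$ |

## 4. Discussion

Under the maximum criterion, the accuracy of trajectory prediction depends on $N$ through the tails of the scores. With independent scores, a curve with an unusually large Sobolev norm owes its excess to a limited number of shared directions. The other curves may reveal those directions, and then pooling helps. Theorem 4(b) shows that a finite moment bound alone does not provide this benefit.

Our results are restricted to a common equispaced design, the loss on that grid, and Sobolev classes defined by the cosine basis. The lower bound uses tied eigenvalues, so classes with prescribed eigenvalue gaps may have smaller risk. We have not determined the leading constant for $\nu\le4$, and we have not studied the numerical performance of (4).

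## Appendix A. Proofs of Theorems

Dividing the data by $\sigma$, we assume $\sigma=1$. Let $\boldsymbol\Sigma=\mathrm{cov}(\theta_i)$, and put

$$
\eta_m=Tm^{-2s},\qquad \rho_m=\frac mN+\sqrt{\frac mN}.
$$

The expansion in Assumption 3 converges in mean square in $H^s$, where point evaluations are continuous. Hence $\theta_i$ is an affine function of the independent scores.

For a positive semidefinite matrix, let $[\boldsymbol\Omega]=(\mathrm{tr}\,\boldsymbol\Omega^{\nu/2})^{2/\nu}$, with $[\boldsymbol\Omega]=\|\boldsymbol\Omega\|$ for $\nu=\infty$. This Schatten norm satisfies

$$
\|\boldsymbol\Omega\|\le[\boldsymbol\Omega]\le(\mathrm{tr}\,\boldsymbol\Omega)^\gamma\|\boldsymbol\Omega\|^{1-\gamma},\qquad
[\mathbf B\boldsymbol\Omega\mathbf B^\top]\le\|\mathbf B\|^2[\boldsymbol\Omega],\qquad
[\boldsymbol\Omega]\le\sum_m[\mathbf E_m\boldsymbol\Omega\mathbf E_m], \tag{A1}
$$

where the $\mathbf E_m$ are any orthogonal projections summing to $\mathbf I$. For the last inequality, write $\boldsymbol\Omega=\sum_m\boldsymbol\Omega^{1/2}\mathbf E_m\boldsymbol\Omega^{1/2}$. Each summand has the same nonzero eigenvalues as $\mathbf E_m\boldsymbol\Omega\mathbf E_m$.

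### Appendix A.1. Lemmas

**Lemma A1.** *Let $x_m=\sum_{k\le m}\langle x,\Psi_k\rangle\Psi_k$, where $1\le m\le T$. Then $\|x-x_m\|_T^2\le Cm^{-2s}\|x\|_{H^s}^2$. In particular, $\sum_{k>m}\theta_{ik}^2\le C\eta_m\|X_i\|_{H^s}^2$.*

**Proof.** We have $\cos((2lT\pm k)\pi t_j)=(-1)^l\cos(k\pi t_j)$ and $\cos(T\pi t_j)=0$. Thus, for each $l\ge0$, the functions $\Psi_k$ with $lT<k\le(l+1)T$ are orthogonal on the grid and have squared grid norm at most 2. The triangle inequality over $l$, followed by the Cauchy–Schwarz inequality, gives

$$
\|x-x_m\|_T^2\le2\Big\{m^{-2s}+\sum_{l\ge1}(lT)^{-2s}\Big\}\|x\|_{H^s}^2 .
$$

The series converges because $s>1/2$. The second claim follows because $x_m$ contributes only to the first $m$ coordinates. □

**Lemma A2.** *Let $S=\bar S+\sum_l\zeta_lw_l$ be a Euclidean random vector, with $\bar S$ and $w_l$ nonrandom and $\sum_l\|w_l\|^2<\infty$. Suppose that the $\zeta_l$ satisfy the conditions on the scores in Assumption 3, with any fixed constant in place of $\kappa$. Let $\boldsymbol\Omega=\mathrm{cov}(S)$. For at most $N$ copies $S_i$ and $0<\delta\le1$,*

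$$
\mathrm E\Big(\max_i\|S_i\|^2-(1+\delta)\mathrm E\|S\|^2\Big)_+\le C_\delta\,a_N[\boldsymbol\Omega].
$$

**Proof.** By mean-square convergence, it suffices to treat finite sums. Suppose first that $\bar S=0$, and put $D_i=(\|S_i\|-(1+\delta)\sqrt{\mathrm{tr}\,\boldsymbol\Omega})_+$.

For finite $\nu$, we use the Fuk–Nagaev inequality of Einmahl and Li [18] for sums of independent centered vectors. In the present notation it states that, for $x>0$,

$$
\Pr\{\|S\|\ge(1+\delta)\mathrm E\|S\|+x\}\le\exp\Big(-\frac{x^2}{3\|\boldsymbol\Omega\|}\Big)+C_{\delta,\nu}\,x^{-\nu}\sum_l\mathrm E\|\zeta_lw_l\|^\nu .
$$

The numbers $\|w_l\|^2$ form the diagonal of a Gram matrix with the same nonzero eigenvalues as $\boldsymbol\Omega$. Jensen's inequality therefore gives $\sum_l\|w_l\|^\nu\le[\boldsymbol\Omega]^{\nu/2}$. It follows that $\Pr(D_i>x)\le C_\delta([\boldsymbol\Omega]/x^2)^{\nu/2}$.

For $\nu=\infty$, Theorem 6.3.2 of [19] gives

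$$
\Pr\big\{\big|\|S\|-\sqrt{\mathrm{tr}\,\boldsymbol\Omega}\big|>x\big\}\le2\exp(-cx^2/\|\boldsymbol\Omega\|).
$$

In both cases, a union bound and integration yield $\mathrm E\max_iD_i^2\le C_\delta a_N[\boldsymbol\Omega]$. Since

$$
\|S_i\|^2\le(1+\delta)^3\,\mathrm{tr}\,\boldsymbol\Omega+(1+\delta^{-1})D_i^2,
$$

the centered case follows after rescaling $\delta$.

If $\bar S\ne0$, put $v=\bar S/\|\bar S\|$ and use

$$
\|S_i\|^2\le(1+\delta)\|\bar S\|^2+\|S_i-\bar S\|^2+\delta^{-1}\langle S_i-\bar S,v\rangle^2 .
$$

The centered case handles the middle term. Applied in dimension one, it also gives $\mathrm E\max_i\langle S_i-\bar S,v\rangle^2\le Ca_N\|\boldsymbol\Omega\|$. □

The next lemma controls what a principal components analysis leaves unexplained, without any eigenvalue gap.

**Lemma A3.** *Restrict $n$ training vectors in (3) to a band of size $d$, and let $\mathbf M$ be the corresponding block of $\mathrm E\theta_i\theta_i^\top$. Let $\mathbf P$ project onto the leading $R$ sample eigenvectors, where $0\le R<d$. Then*

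$$
\mathrm E\|(\mathbf I-\mathbf P)\mathbf M(\mathbf I-\mathbf P)\|\le C\Big\{\frac{\mathrm{tr}\,\mathbf M}{R+1}+\frac{\mathrm{tr}\,\mathbf M+d}{n}+\sqrt{\frac dn}\Big\}.
$$

**Proof.** Write the $n\times d$ data matrix as $\mathbf Y=\boldsymbol\Theta+\mathbf Z$. Let $\boldsymbol\Pi$ project onto the column space of $\boldsymbol\Theta$, and put

$$
D=2\|\boldsymbol\Pi\mathbf Z\|^2+\|\mathbf Z^\top\mathbf Z-n\mathbf I\|.
$$

For fixed unit vectors $u,v$, the variable $u^\top\mathbf Zv$ is sub-Gaussian with parameter $\tau$. Given $\boldsymbol\Theta$, a union bound over $1/4$-nets of two spheres of dimension at most $d$ shows that $\mathrm E\|\boldsymbol\Pi\mathbf Z\|^2\le Cd$. The rows of $\mathbf Z$ are independent, isotropic and sub-Gaussian, so $\mathrm E\|\mathbf Z^\top\mathbf Z-n\mathbf I\|\le C(d+\sqrt{nd})$ by Theorem 4.7.1 of [19]. Hence $\mathrm ED\le C(d+\sqrt{nd})$.

For unit $v$, we have $2|\langle\boldsymbol\Theta v,\mathbf Zv\rangle|\le\frac12\|\boldsymbol\Theta v\|^2+2\|\boldsymbol\Pi\mathbf Z\|^2$. Therefore

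$$
\tfrac12\boldsymbol\Theta^\top\boldsymbol\Theta-D\mathbf I\preceq\mathbf Y^\top\mathbf Y-n\mathbf I\preceq\tfrac32\boldsymbol\Theta^\top\boldsymbol\Theta+D\mathbf I .
$$

The $(R+1)$th largest eigenvalue of the middle matrix is thus at most $\frac32\|\boldsymbol\Theta\|_F^2/(R+1)+D$. Every unit $v$ with $\mathbf Pv=0$ consequently satisfies

$$
\|\boldsymbol\Theta v\|^2\le\frac{3\|\boldsymbol\Theta\|_F^2}{R+1}+4D. \tag{A2}
$$

It remains to pass from $\boldsymbol\Theta$ to $\mathbf M$. Denote the rows of $\boldsymbol\Theta$ by $\vartheta_i$, and let $h=\nu\wedge4>2$. By the Marcinkiewicz–Zygmund inequality, $\|\langle\vartheta_1,v\rangle\|_{L^h}\le C\|\langle\vartheta_1,v\rangle\|_{L^2}$. Hölder's inequality then gives $(v^\top\mathbf Mv)^{1/2}\le C\,\mathrm E|\langle\vartheta_1,v\rangle|$ for every fixed $v$. Set

$$
W=\sup_{\|v\|\le1}\Big|\frac1n\sum_i|\langle\vartheta_i,v\rangle|-\mathrm E|\langle\vartheta_1,v\rangle|\Big|.
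$$

Symmetrization and contraction ([20], Lemma 6.3 and Theorem 4.12), with independent random signs $\epsilon_i$, give

$$
\mathrm EW^2\le16\,\mathrm E\Big\|\frac1n\sum_i\epsilon_i\vartheta_i\Big\|^2=\frac{16\,\mathrm{tr}\,\mathbf M}{n}.
$$

Simultaneously for all unit $v$, we have $v^\top\mathbf Mv\le C(\|\boldsymbol\Theta v\|^2/n+W^2)$. Combine this with (A2) and take expectations. □

**Lemma A4.** *Let $\boldsymbol\Omega_K=(\mathbf I-\mathbf P_K)\boldsymbol\Sigma(\mathbf I-\mathbf P_K)$. If $0<\epsilon\le1$, $K\ge\epsilon K_0$ and $\gamma\vee\frac12\le\omega\le1$, then*

$$
\mathrm E\,[\boldsymbol\Omega_K]\le C_\epsilon\big(\eta_KK^{\gamma-1}+\eta_K^\omega\rho_K^{1-\omega}\big).
$$

**Proof.** The projection $\mathbf P_K$ is block diagonal. Let $\boldsymbol\Omega_{K,m}$ be the diagonal block of $\boldsymbol\Omega_K$ on $B_m$. Only blocks with $m>K$ can be nonzero, and Lemma A1 bounds their traces by $C\eta_m$.

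If the whole band is retained, the block vanishes. Otherwise apply Lemma A3 with $n\ge N/3$, $d\le m$ and $R+1\ge K^2/m$. Since $\eta_m\le\epsilon^{-(2s+1)}m$, and the operator norm is also bounded by the trace,

$$
\mathrm E\|\boldsymbol\Omega_{K,m}\|\le C_\epsilon\{\eta_mm/K^2+(\eta_m\wedge\rho_m)\}.
$$

By (A1) and Jensen's inequality,

$$
\mathrm E\,[\boldsymbol\Omega_{K,m}]\le C_\epsilon\{\eta_m(m/K^2)^{1-\gamma}+\eta_m^\omega\rho_m^{1-\omega}\}.
$$

Now $\eta_m=\eta_K(m/K)^{-2s}$ and $\rho_m\le\rho_Km/K$. The two terms therefore contain $m/K$ to the powers $1-\gamma-2s<0$ and $1-\omega-2s\omega\le\frac12-s<0$. Sum over powers of two and use the last inequality in (A1). □

The remaining lemmas concern lower bounds, so the errors are now Gaussian. For $K\le T$, identify $\theta\in\mathbb R^K$ with the curve $X=T^{-1/2}\sum_{k\le K}\theta_k\Psi_k$. Its vector in (3) is $\theta$ padded with zeros, and

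$$
\|X\|_{H^s}^2\le K^{2s}\|\theta\|^2/T. \tag{A3}
$$

**Lemma A5.** *There is a Gaussian law satisfying Assumption 2 under which every predictor has $T\mathcal L\ge c(K_0+\log N)$ with probability at least $1/2$.*

**Proof.** Take $K=\lfloor K_0\rfloor$ and $\theta_i\sim\mathcal N(0,L\mathbf I_K)$. Given the data, the $\theta_i$ are independent Gaussian vectors with covariance $L(1+L)^{-1}\mathbf I_K$. A ball has the largest Gaussian probability when it is centered at the mean. Hence $T\mathcal L$ stochastically dominates $L/(1+L)$ times the maximum of $N$ independent $\chi_K^2$ variables. The median of that maximum is at least $c(K\vee\log N)$. □

**Lemma A6.** *Let $u$ be uniform on the unit sphere of $\mathbb R^K$, where $K\ge8$. Suppose that the laws $\mathbb P_u$ of the data given $u$ have pairwise Kullback–Leibler divergences at most $3K/32$. Then every estimator satisfies $\Pr(\|\hat u-u\|>1/2)\ge1/2$.*

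**Proof.** By convexity, the mutual information between $u$ and the data is at most $3K/32$. If $\|x-u\|\le1/2$, then $\langle u,x/\|x\|\rangle\ge\sqrt3/2$. For fixed $x$, this spherical cap has probability at most $\exp(-3K/8)$ ([21], Lemma 2.2). Apply the data processing inequality to the event $\{\|\hat u-u\|\le1/2\}$, under the joint law and under the product of the marginals. This gives

$$
\Pr(\|\hat u-u\|\le1/2)\le\frac{3K/32+\log2}{3K/8}\le\frac12.\qquad\square
$$

We next construct laws with rare extreme scores. Let $\nu<\infty$, let $1\le r\le K\le T$ be integers, and put $a=(Nr)^\gamma$. For $\lambda>0$ and a $K\times r$ matrix $\mathbf U$ with orthonormal columns, set

$$
\theta_i=\sqrt\lambda\,\mathbf U\zeta_i,\qquad \zeta_{il}=g_{il}+\sqrt a\,b_{il}. \tag{A4}
$$

All the $g_{il}$ and $b_{il}$ are independent. The $g_{il}$ are standard normal. The $b_{il}$ take each of the values $\pm1$ with probability $1/(2Nr)$, and are zero otherwise.

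The variance of $\zeta_{il}$ lies in $[1,2]$, and $\|\zeta_{il}\|_{L^h}\le\sqrt h+1\le2\sqrt h$ for $2\le h\le\nu$. By (A3), this law belongs to $\mathcal P_\nu$ whenever

$$
2\lambda rK^{2s}\le LT. \tag{A5}
$$

Let $\mathcal E$ be the event that exactly one of the $Nr$ variables $b_{il}$ is nonzero. Then $\Pr(\mathcal E)=(1-1/(Nr))^{Nr-1}\ge1/e$.

**Lemma A7.** *In this notation, suppose that*

$$
rK^{2s+1}\le Ta,\qquad\text{and either }\ r=K\ \text{ or }\ a\ge N\wedge\sqrt{NK}.
$$

*Then $\inf_{\hat X}\sup_{F\in\mathcal P_\nu}\Pr_F(T\mathcal L\ge cK)\ge1/(4e)$.*

**Proof.** If $K\le8K_0$, use Lemma A5. Otherwise $K\ge8$ and $a/r\ge(K/K_0)^{2s+1}\ge64$. Put

$$
c_0=(L/2)\wedge(1/32),\qquad \lambda=c_0K/a,
$$

so that (A5) holds. Draw $\mathbf U$ from the uniform distribution on matrices with orthonormal columns.

Condition on an array $(b_{il})$ in $\mathcal E$. By symmetry we may suppose that $b_{11}=1$. Let $u$ be the first column of $\mathbf U$, and let $\mathbf Q=\mathbf U\mathbf U^\top$. Coordinates beyond $K$ are pure noise and can be ignored. Given $\mathbf U$, the observations are independent, with

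$$
y_1\sim\mathcal N(\sqrt{c_0K}\,u,\ \mathbf I+\lambda\mathbf Q),\qquad y_i\sim\mathcal N(0,\ \mathbf I+\lambda\mathbf Q)\quad(i\ge2).
$$

Let $\mathbb P_u$ be their law given only $u$.

For $u'\ne u$, let $\mathbf H=\mathbf I-2ww^\top$ be the reflection taking $u$ to $u'$. If $\mathbf U$ has the conditional law given first column $u$, then $\mathbf H\mathbf U$ has the conditional law given first column $u'$. Put $\mathbf Q'=\mathbf H\mathbf Q\mathbf H$. The range of $\mathbf Q-\mathbf Q'$ lies in the span of $w$ and $\mathbf Qw$, and $\|\mathbf Q-\mathbf Q'\|\le1$. Hence $\|\mathbf Q-\mathbf Q'\|_F^2\le2$, whatever the rank $r$.

The two covariance matrices have equal determinants, and $(\mathbf I+\lambda\mathbf Q')^{-1}=\mathbf I-\lambda(1+\lambda)^{-1}\mathbf Q'$. The Gaussian divergence formula and joint convexity therefore give

$$
\mathrm{KL}(\mathbb P_u,\mathbb P_{u'})\le2c_0K+\frac{N\lambda^2}{4(1+\lambda)}\,\mathrm E\|\mathbf Q-\mathbf Q'\|_F^2 .
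$$

If $r=K$, the last term vanishes. Otherwise it is at most $N(\lambda\wedge\lambda^2)/2\le c_0K$, because $a\ge N$ or $a^2\ge NK$. In either case Lemma A6 applies. With conditional probability at least $1/2$,

$$
\|\hat\theta_1-\sqrt{c_0K}\,u\|>\tfrac12\sqrt{c_0K}.
$$

On the other hand, $\|\theta_1-\sqrt{c_0K}\,u\|^2$ has conditional mean $\lambda r\le c_0K/64$. It therefore exceeds $c_0K/16$ with probability at most $1/4$. So $\|\hat\theta_1-\theta_1\|^2\ge c_0K/16$ with conditional probability at least $1/4$. Multiply by $\Pr(\mathcal E)$ and bound the average over $\mathbf U$ by the supremum. □

### Appendix A.2. Proofs

**Proof of Theorem 1.** Lemma A5 supplies the terms $K_0$ and $\log N$, which settles $\nu=\infty$. For finite $\nu$, it remains to obtain a bound of order $K_*\wedge T$ for $T\mathcal L$.

If $4\le\nu<\infty$, take $r=K=\lfloor K_1\wedge T\rfloor$. The inequality $K\le K_1$ is equivalent to $K^{2s+2}\le T(NK)^\gamma$, so Lemma A7 applies. Here the mean and covariance in (A4) do not depend on $\mathbf U$.

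If $2<\nu<4$, take $K=\lfloor(K_*\wedge T)/2\rfloor$. We may assume $K\ge1$, since otherwise Lemma A5 suffices. Put

$$
x=N\wedge\sqrt{NK},\qquad r=\lceil x^{\nu/2}/N\rceil .
$$

Then $r\le K$, because $x^{\nu/2}\le x^2\le NK$. Also $a=(Nr)^\gamma\ge x$. The remaining condition of Lemma A7 reads

$$
r^{1-\gamma}K^{2s+1}\le TN^\gamma .
$$

For $r=1$, it follows from $K\le K_4$. For $r\ge2$, we have $r\le2x^{\nu/2}/N$, so it suffices that

$$
2x^{\nu/2-1}K^{2s+1}\le TN .
$$

If $2K\le K_2$, this follows from $x\le N$. If $2K\le K_3$, it follows from $x\le\sqrt{NK}$. One of these two cases holds by the choice of $K$. □

**Proof of Theorem 2.** It suffices to bound the maximum over one group, with the other group used for training.

*Step 1: selection.* Fix $K$. Put $\tilde\theta_i=\mathbf P_K\theta_i$ and $J_i=K\vee\hat K_i$. By (4),

$$
\|\hat\theta_i-\theta_i\|^2\le\|\tilde\theta_i-\theta_i\|^2+2\langle z_i,\hat\theta_i-\tilde\theta_i\rangle+\beta(K-\hat K_i).
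$$

Since $\hat\theta_i-\tilde\theta_i\in V_{J_i}$, the cross term is at most

$$
4\|\mathbf P_{J_i}z_i\|^2+\tfrac12\|\hat\theta_i-\theta_i\|^2+\tfrac12\|\tilde\theta_i-\theta_i\|^2.
$$

Using $K-\hat K_i\le2K-J_i$, we obtain

$$
\|\hat\theta_i-\theta_i\|^2\le3\|(\mathbf I-\mathbf P_K)\theta_i\|^2+4\beta K+8\max_J\{\|\mathbf P_Jz_i\|^2-\beta J/4\}.
$$

Let $g$ be an independent standard Gaussian vector. Given the training group,

$$
\mathrm E\exp\Big(\frac{\|\mathbf P_Jz_i\|^2}{4\tau^2}\Big)=\mathrm E\exp\Big(\frac{\langle\mathbf P_Jg,z_i\rangle}{\sqrt2\,\tau}\Big)\le\mathrm E\exp\Big(\frac{\|\mathbf P_Jg\|^2}4\Big)\le2^{3J/2}.
$$

We have $\beta\ge32\tau^2$ and $\sum_{J\ge1}(2^{3/2}e^{-2})^J<1$. Jensen's inequality thus gives

$$
\mathrm E\max_{i,J}\{\|\mathbf P_Jz_i\|^2-\beta J/4\}\le4\tau^2\log N.
$$

Consequently,

$$
\mathrm E\max_i\|\hat\theta_i-\theta_i\|^2\le3\,\mathrm E\max_i\|(\mathbf I-\mathbf P_K)\theta_i\|^2+C(K+\log N). \tag{A6}
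$$

If $K_*>T/2$, choose the largest $K$. Then $\mathbf P_K=\mathbf I$, and the theorem follows.

*Step 2: approximation.* Otherwise choose a power of two $K\in[K_*,2K_*)$. Since $K_*\ge K_0$, we have $\eta_K\le K$. Lemmas A1 and A2, applied given the training group, yield

$$
\mathrm E\max_i\|(\mathbf I-\mathbf P_K)\theta_i\|^2\le CK+Ca_N\mathrm E\,[\boldsymbol\Omega_K].
$$

It remains to deduce from Lemma A4 that

$$
a_N\mathrm E\,[\boldsymbol\Omega_K]\le C(K+\log N). \tag{A7}
$$

For finite $\nu$, substitution shows that

$$
\begin{aligned}
K\ge K_1&\iff N^\gamma\eta_KK^{\gamma-1}\le K,&\qquad K\ge K_2&\iff(N\eta_K)^\gamma(K/N)^{1-\gamma}\le K,\\
K\ge K_4&\iff N^\gamma\eta_K\le K,&\qquad K\ge K_3&\iff(N\eta_K)^\gamma(K/N)^{(1-\gamma)/2}\le K.
\end{aligned} \tag{A8}
$$

*Case $2<\nu<4$.* If $K\ge K_4$, take $\omega=1$ in Lemma A4. Otherwise $K\ge K_2\vee K_3$. The conditions $K\ge K_3$ and $K\ge K_1$ can be written, respectively, as

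$$
\eta_K\le K^2(NK)^{\nu/4-3/2}\qquad\text{and}\qquad\eta_K\le K^2(NK)^{-2/\nu}.
$$

The first implies the second, because $\nu/4-3/2+2/\nu=(\nu-2)(\nu-4)/(4\nu)<0$. Taking $\omega=\gamma$ and using (A8) proves (A7).

*Case $4\le\nu<\infty$.* Take $\omega=1/2$. The first term of Lemma A4 is controlled by $K\ge K_1$. For the second, we need $N^{2\gamma}\eta_K\rho_K\le CK^2$. Since $N^{2\gamma-1}\eta_KK\le K^2$, it suffices to show that

$$
\eta_K\le K^{3/2}N^{1/2-2\gamma}. \tag{A9}
$$

For $\gamma\le1/4$, this follows from $\eta_K\le K$. For $1/4<\gamma\le1/2$, put $\alpha=2-1/(2\gamma)\in(0,1]$. The weighted geometric mean of the bounds $\eta_K\le K$ and $\eta_K\le K^{2-\gamma}N^{-\gamma}$ gives

$$
\eta_K\le K^{1+\alpha(1-\gamma)}N^{1/2-2\gamma},\qquad\text{where}\quad \alpha(1-\gamma)=\frac12-\frac{(1-2\gamma)^2}{2\gamma}. \tag{A10}
$$

This proves (A9).

*Case $\nu=\infty$.* Take $\omega=1/2$. Since $\rho_K\le2KN^{-1/2}$, Lemma A4 gives $\mathrm E\,[\boldsymbol\Omega_K]\le C(1+KN^{-1/4})$. Multiplying by $\log N$ proves (A7). □

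**Proof of Corollary 1.** As $T/K_0\to\infty$, we have $\psi_\nu=O(K_0/T)$ exactly when $K_*+\log N=O(K_0)$. This settles $\nu=\infty$.

For $\nu<4$, both $K_2/K_0$ and $K_4/K_0$ are positive powers of $N$, and $K_2\wedge K_4\le K_*\le K_4$. The condition is therefore $N=O(1)$.

For $4\le\nu<\infty$, the relation $K_1=O(K_0)$ is equivalent to $N=O(K_0^{\nu/2-1})$. This also implies $\log N=O(K_0)$. □

**Proof of Theorem 3.** We start from Pinsker's filter and prior [6]. Put

$$
J=\Big\{\frac{LT(s+1)(2s+1)}s\Big\}^{\frac1{2s+1}},\qquad \boldsymbol\Lambda=\mathrm{diag}\big\{(1-(k/J)^s)_+\big\}_{k\le T}.
$$

We must show that $T\mathcal R_\nu\sim sJ/(s+1)$. Riemann sums give

$$
\mathrm{tr}\,\boldsymbol\Lambda\sim\frac{sJ}{s+1},\qquad
\mathrm{tr}\,\boldsymbol\Lambda^2+LTJ^{-2s}\sim\frac{sJ}{s+1},\qquad
\sum_kk^{2s}\{(J/k)^s-1\}_+\sim LT .
$$

For the lower bound, fix $\delta\in(0,1)$. Let the $\theta_{ik}$ be independent centered normal variables with variances $v_k=(1-\delta)\{(J/k)^s-1\}_+$. This law belongs to $\mathcal P_\nu$ for large $T$. The Bayes risk for the first individual alone is $\sum_kv_k/(1+v_k)\ge(1-\delta)\,\mathrm{tr}\,\boldsymbol\Lambda$. Let $T\to\infty$ and then $\delta\to0$.

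For the upper bound, fix $\epsilon,\delta\in(0,1)$ and take a power of two $K\in[\epsilon K_0,2\epsilon K_0)$. Construct $V_K$ from the other group, and let $\boldsymbol\Pi$ project onto $(\mathbf I-\boldsymbol\Lambda)V_K$. Predict by

$$
\hat\theta_i=\mathbf Gy_i,\qquad \mathbf G=\boldsymbol\Pi+(\mathbf I-\boldsymbol\Pi)\boldsymbol\Lambda .
$$

The matrix $\mathbf I-\mathbf G=(\mathbf I-\boldsymbol\Pi)(\mathbf I-\boldsymbol\Lambda)$ is a contraction that vanishes on $V_K$. Moreover, $\|\mathbf G\|\le2$ and $\|\mathbf G\|_F^2\le3K+\mathrm{tr}\,\boldsymbol\Lambda^2$.

By Lemma A1, the mean squared distance between $\theta_i$ and $(\sqrt T\langle X_i,\Psi_k\rangle)_{k\le T}$ is $O(T^{1-2s})=o(1)$. Thus $\mathrm E\|(\mathbf I-\boldsymbol\Lambda)\theta_i\|^2\le(1+o(1))LTJ^{-2s}$.

Given the training group, the error $S_i=\mathbf Gz_i-(\mathbf I-\mathbf G)\theta_i$ is an affine function of independent scores and measurement errors. Uniformly in the law and the training data, its conditional moments satisfy

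$$
\mathrm E\|S_i\|^2\le(1+o(1))\frac{sJ}{s+1}+6\epsilon K_0,\qquad
[\mathrm{cov}(S_i)]\le[\boldsymbol\Omega_K]+CK_0^\gamma .
$$

The second bound uses (A1) and $\mathbf I-\mathbf G=(\mathbf I-\mathbf G)(\mathbf I-\mathbf P_K)$.

Apply Lemma A2 to each group and add the two positive parts. Lemma A4 with $\omega=1/2$ then gives

$$
T\,\mathrm E\mathcal L\le(1+\delta)\Big\{(1+o(1))\frac{sJ}{s+1}+6\epsilon K_0\Big\}
+C_{\delta,\epsilon}\,a_N\big\{K_0^\gamma+K_0N^{-1/2}+K_0^{3/4}N^{-1/4}\big\}.
$$

Each of the last three terms is $o(K_0)$:

- The relation $a_NK_0^\gamma=o(K_0)$ is the growth condition of the theorem.
- We have $a_NN^{-1/2}\to0$, because $\nu>4$ and $N\to\infty$.
- If $\gamma\le1/4$, then $a_NN^{-1/4}$ is bounded. If $1/4<\gamma<1/2$, then eventually $N\le K_0^{1/\gamma-1}$, so $a_NN^{-1/4}\le K_0^{\alpha(1-\gamma)/2}=o(K_0^{1/4})$ by the identity in (A10).

Let $N,T\to\infty$ and then $\epsilon,\delta\to0$. Restoring $\sigma$ gives the stated constant. □

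**Proof of Theorem 4.** *Upper bounds in (a) and (b).* Keep the first $K=\lceil K_4\rceil\wedge T$ coordinates of each $y_i$. By Lemma A2, the expected maximum of the squared noise norms is at most $C(K+\log N)$. The omitted signal vanishes if $K=T$. Otherwise it suffices to show that

$$
\mathrm E\max_i\sum_{k>K}\theta_{ik}^2\le Ca_N\eta_K,
$$

because $a_N\eta_K\le K$. Over $\mathcal P_\nu$, this follows from Lemmas A1 and A2. Over $\mathcal Q_\nu$, Minkowski's inequality gives

$$
\big\|\,\|X\|_{H^s}^2\big\|_{L^{\nu/2}}\le\sum_kk^{2s}\|\langle X,\Psi_k\rangle\|_{L^\nu}^2\le(1+\kappa')^2L.
$$

Hence $\mathrm E\max_i\|X_i\|_{H^s}^2\le CN^\gamma$, and Lemma A1 applies.

*Lower bound in (a).* Let $K=\lfloor K_4\wedge T\rfloor$. Lemma A5 supplies the term $\log N$ and covers $K<8$. For $K\ge8$, set

$$
\theta_i=\sqrt\lambda\,\zeta_iu,\qquad\lambda=c_0K/a_N,
$$

with a uniform prior on the unit vector $u\in\mathbb R^K$. For finite $\nu$, take $\zeta_i$ from (A4) with $r=1$. For $\nu=\infty$, take $\zeta_i$ standard normal. If $c_0\le L/2$, each of these laws belongs to $\mathcal P_\nu$.

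With probability at least $c$, some $i$ satisfies $c_1a_N\le\zeta_i^2\le C_1a_N$. For finite $\nu$, this holds on $\mathcal E$ when the exceptional individual also has $0\le g_{i1}b_{i1}\le1$. For $\nu=\infty$, take the largest $\zeta_i^2$.

Condition on the scores and fix such an $i$. The laws of $y_i$ given $u$ have pairwise divergences at most $2\lambda\zeta_i^2\le2c_0C_1K$. Choose $c_0$ so small that this is at most $3K/32$. Since $\hat\theta_i$ uses only $y_i$, Lemma A6 gives $\|\hat\theta_i-\theta_i\|^2\ge c_0c_1K/4$ with probability at least $1/2$.

*Lower bound in (b).* Use the same construction, but draw an independent direction $u_i$ for each individual. A linear form in a uniform unit vector has $L^\nu$ norm at most $\sqrt\nu$ times its $L^2$ norm, by the polar decomposition of a Gaussian vector. Also $\|\zeta_i\|_{L^\nu}\le2\sqrt\nu\,\|\zeta_i\|_{L^2}$. The resulting law therefore belongs to $\mathcal Q_\nu$, as does the law in Lemma A5. Given the scores, the other individuals' observations are independent of $(u_i,y_i)$. The preceding argument now applies to every predictor.

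*Part (c).* The BLUP error is a centered linear function of the scores and measurement errors, with covariance $\boldsymbol\Omega=\boldsymbol\Sigma(\mathbf I+\boldsymbol\Sigma)^{-1}$. Clearly $\|\boldsymbol\Omega\|\le1$. The BLUP has no larger mean squared error than projection on the first $\lceil K_0\rceil$ coordinates, so $\mathrm{tr}\,\boldsymbol\Omega\le CK_0$. Lemma A2 and (A1) give the upper bound.

Lemma A5 gives the lower bound for $\nu=\infty$, and the term $K_0$ in general. For finite $\nu$, use (A4) with $r=K=\lfloor K_0\rfloor$, $\mathbf U=\mathbf I$ and $\lambda=1\wedge(L/2)$. Then (A5) holds, and each of the first $K$ coordinates has the same variance $v\le2$. On $\mathcal E$, the error in the exceptional coordinate is $\mp\sqrt{\lambda a}/(1+v)$ plus an independent centered Gaussian variable. With conditional probability at least $1/2$, its square is at least $\lambda a/9\ge c(NK_0)^\gamma$.

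*Part (d).* Since $p<T$, there is a function $\phi$ of unit norm in the span of $\Psi_1,\dots,\Psi_{p+1}$ that is orthogonal on the grid to $f_1,\dots,f_p$. With the scores from part (a), take

$$
X_i=\sqrt{L/2}\,(p+1)^{-s}\zeta_i\phi .
$$

This law belongs to $\mathcal P_\nu$. All the predictions have the same component along $\phi$, so

$$
\mathcal L(\hat X)\ge\frac L8(p+1)^{-2s}\Big(\max_i\zeta_i-\min_i\zeta_i\Big)^2 .
$$

The squared range is at least $ca_N$ with probability at least $c$. This is standard for Gaussian scores. For finite $\nu$, on $\mathcal E$ the exceptional score differs from any other given score by $\pm\sqrt{a_N}$ plus a symmetric variable, which gives the same conclusion. □

## References

1. Ran, M.; Yang, Y. Optimal estimation of large functional and longitudinal data by using functional linear mixed model. *Mathematics* **2022**, *10*, 4322.
2. Cai, T.T.; Yuan, M. Optimal estimation of the mean function based on discretely sampled functional data: Phase transition. *Ann. Stat.* **2011**, *39*, 2330–2355.
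3. Hall, P.; Müller, H.-G.; Wang, J.-L. Properties of principal component methods for functional and longitudinal data analysis. *Ann. Stat.* **2006**, *34*, 1493–1517.
4. Bourarach, N.; Picard, F.; Rivoirard, V.; Roche, A. Minimax estimation of functional principal components from noisy discretized functional data: The case of smooth processes. *arXiv* **2026**, arXiv:2605.06417.
5. Yan, S.; Yao, F. Functional principal component analysis: Minimax optimality from sparse to dense designs and beyond. *arXiv* **2026**, arXiv:2611.24228.
6. Pinsker, M.S. Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **1980**, *16*, 120–133.
7. Wang, J.; Cao, G.; Wang, L.; Yang, L. Simultaneous confidence band for stationary covariance function of dense functional data. *J. Multivar. Anal.* **2020**, *176*, 104584.
8. Hörmann, S.; Jammoul, F. Consistently recovering the signal from noisy functional data. *J. Multivar. Anal.* **2022**, *189*, 104886.
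9. Cape, J.; Tang, M.; Priebe, C.E. The two-to-infinity norm and singular subspace geometry with applications to high-dimensional statistics. *Ann. Stat.* **2019**, *47*, 2405–2439.
10. Cai, C.; Li, G.; Chi, Y.; Poor, H.V.; Chen, Y. Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Ann. Stat.* **2021**, *49*, 944–967.
11. Efron, B.; Morris, C. Limiting the risk of Bayes and empirical Bayes estimators, Part I: The Bayes case. *J. Am. Stat. Assoc.* **1971**, *66*, 807–815.
12. Duchi, J.C.; Wainwright, M.J. Distance-based and continuum Fano inequalities with applications to statistical estimation. *arXiv* **2013**, arXiv:1311.2669.
13. Vu, V.Q.; Lei, J. Minimax sparse principal subspace estimation in high dimensions. *Ann. Stat.* **2013**, *41*, 2905–2947.
14. Matsuda, T. Adapting to general quadratic loss via singular value shrinkage. *arXiv* **2022**, arXiv:2205.13840.
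15. Cai, T.T.; Zhang, A. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Stat.* **2018**, *46*, 60–89.
16. Koltchinskii, V.; Mendelson, S. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.* **2015**, *2015*, 12991–13008.
17. Birgé, L.; Massart, P. Gaussian model selection. *J. Eur. Math. Soc.* **2001**, *3*, 203–268.
18. Einmahl, U.; Li, D. Characterization of LIL behavior in Banach space. *Trans. Am. Math. Soc.* **2008**, *360*, 6677–6693.
19. Vershynin, R. *High-Dimensional Probability: An Introduction with Applications in Data Science*; Cambridge University Press: Cambridge, UK, 2018.
20. Ledoux, M.; Talagrand, M. *Probability in Banach Spaces*; Springer: Berlin/Heidelberg, Germany, 1991.
21. Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*; Levy, S., Ed.; Cambridge University Press: Cambridge, UK, 1997; pp. 1–58.
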